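# One Leap Suffices: The Generative Leap of ReLU and Gated ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damian, Lee and Bruna recover the index space of a Gaussian multi-index model in stages, each conditioned on the directions already found. For ReLU networks they show that every stage has order at most two. We ask whether such a network ever needs a second stage, and prove that it never does: for every continuous piecewise linear link, the unconditioned second moments span the whole index space. Even one thresholded label gives a matrix of the largest possible rank, apart from boundedly many thresholds. We also bound the signal in each direction from below by a power of its influence, uniformly in the weights. One gated layer destroys this picture: we construct Lipschitz piecewise quadratic links with arbitrarily large generative leap.

## 1 Introduction

We study Gaussian multi-index models with the following links.

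**Definition 1.** A continuous function $\sigma:\mathbb R^r\to\mathbb R$ belongs to $\mathrm{PL}(m)$ if there are at most $m$ distinct affine functions $\ell_i(z)=a_i\cdot z+b_i$ with $\sigma(z)\in\{\ell_i(z)\}_i$ for every $z$.

A ReLU network with $N$ hidden units, of any depth and with any biases, lies in $\mathrm{PL}(2^N)$. We observe $X\sim N(0,I_d)$ and $Y=\sigma(Z)$, where $Z\in\mathbb R^r$ is the projection of $X$ on an unknown subspace $U^\star$. We call $\sigma$ *essential* if it is not constant along any direction. In that case $U^\star$ is the index space.

The estimator of [DLB25] finds some directions, appends the corresponding coordinates to the label, and repeats. The largest moment order it needs is the *generative leap* $k^\star$, and its sample complexity is of order $d^{1\vee k^\star/2}$.

Repetition can be indispensable, even with linear pieces. Take $Y=|Z_1|+\operatorname{sign}(Z_1Z_2Z_3)$, a variant of an example in [DLB25]. Second moments reveal only $Z_1$, and the other two directions appear once $Z_1$ is known. This is a *generative staircase*. ReLU networks approximate this link arbitrarily well, so it is natural to ask: *can a ReLU network have a generative staircase?*

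The answer is no, for every choice of weights.

- **One leap.** Every direction on which $\sigma$ depends is visible in $\mathbb E[ZZ^\top\mid Y]$, also under arbitrary independent additive noise (Theorem 1).
- **One threshold.** For all but boundedly many $t$, the range of $\mathbb E[\mathbf 1_{Y>t}(ZZ^\top-I)]$ is the entire index space of the classifier $\mathbf 1_{\sigma>t}$ (Theorem 2).
- **Uniformity.** The signal in a direction is polynomially equivalent to the influence of that direction, with no conditioning assumption (Theorem 4).

Polynomial links also have $k^\star\le2$ [CM20, DLB25], so one might expect this bound for all continuous piecewise polynomials. It fails already in degree two, where $k^\star$ is unbounded (Theorem 3).

**Related Works.** The closest discussion we know is in Chen, Klivans and Meka [CKM20, Section 2]. For bias-free networks they consider whether one threshold matrix could identify the whole subspace, describe this as very challenging, and develop an iterative method instead. Corollary 2 shows that one matrix does suffice. The methods of [DIKR25] and [DLB25] are also iterative. The proof of $k^\star\le 2$ in [DLB25] uses a trace argument, which certifies one new direction per stage. We do not rely on it.

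Elsewhere, the absence of a staircase is a hypothesis. The spectral estimators of [KZM25, DDM+25] reach only the directions visible without conditioning; see [TDD+24] for the sequential picture. The gradient descent analysis of [ZWFL25], for polynomial links, assumes a full-rank second moment matrix. In sufficient dimension reduction, a nondegeneracy assumption on the first two inverse moments is used to prove exhaustiveness [LW07]. Theorem 1 verifies that assumption for all piecewise linear links.

Smooth single-index links with any generative exponent were constructed in [DPLB24]. As in that work and [DKS17], our hard instances start from Gauss quadrature. The additional difficulty here is to use only finitely many quadratic pieces.

**Notation.** We write $\gamma$ for the standard Gaussian density on $\mathbb R^r$, $\Pi_W$ for orthogonal projection on $W$, and $H(z)=zz^\top-I$. Matrix norms are operator norms.

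**Paper outline.** Section 2 gives the structural theorems, Section 3 the lower bound for gated networks, and Section 4 the uniform bound. Section 5 treats examples. Proofs are in the appendices.

## 2 The Level Set Decomposition

**Preliminaries.** Following [DLB25], let $\zeta_k(Y)=\mathbb E[\mathbf h_k(Z)\mid Y]$, where $\mathbf h_k$ is the $k$-th Hermite tensor, and let $\Lambda_k(\emptyset)=\mathbb E[\zeta_k\otimes\zeta_k]$. We need two consequences of their definitions:

- $k^\star$ is at least the smallest $k\ge1$ with $\zeta_k\ne0$.
- $v\perp\operatorname{span}\Lambda_2(\emptyset)$ if and only if $\mathbb E[H(Z)\mid Y]v=0$ almost surely.

We study this conditional moment through
$$M(t):=\mathbb E[\mathbf 1_{\sigma(Z)>t}\,H(Z)].$$

**Faces.** Fix $\sigma\in\mathrm{PL}(m)$. Partition $\mathbb R^r\times\mathbb R$ according to the sign vector $(\operatorname{sign}(\ell_i(z)-t))_i\in\{-,0,+\}^m$. The nonempty parts are the *faces*, and there are at most $3^m$.

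A value $t$ is *critical* if some face lies in $\mathbb R^r\times\{t\}$. The critical values cut the line into open *regular intervals*. For a face $R$ with nonempty slice $R_t=\{z:(z,t)\in R\}$, put
$$G_R(t):=\int_{R_t}\gamma\;d\mathcal H^{\dim R_t}\in(0,1].$$
For regular $t$, let $V(t)$ be the span of the normals to the boundary facets of $\{\sigma>t\}$. The distributional derivative of $\mathbf 1_{\sigma>t}$ along $v$ vanishes exactly when $v\perp V(t)$. Hence $V(t)$ is the index space of this classifier.

**Definition 2.** A vector of real functions $G=(G_1,\dots,G_K)$ on an interval is *graded* if, for some real constants,
$$G_i'=-(\alpha_it+\beta_i)G_i+\sum_jc_{ij}G_j,\qquad c_{ij}\ne0\ \Rightarrow\ \alpha_j>\alpha_i. \tag{1}$$

Graded vectors extend to entire functions. Their translates, concatenations and tensor products are graded.

**Lemma 1 (Face equations).** On a regular interval, the set of faces with nonempty slices is constant, and so is $V(t)$. The vector $G=(G_R)_R$ is graded, and its constants satisfy
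$$c_{ij}\,(\alpha_j-\alpha_i-c_{ij}^2)=0. \tag{2}$$
On this interval
$$M(t)=tA(t)+B(t), \tag{3}$$
where the entries of $A$ and $B$ are constant linear combinations of the $G_R$. Moreover $A(t)\succeq0$ and $\operatorname{range}M(t)\subseteq\operatorname{range}A(t)=V(t)$. Finally, for measurable $\phi\ge0$,
$$\int_{\mathbb R}\phi(t)\,v^\top A(t)v\,dt=\mathbb E\Big[\phi(\sigma)\frac{(\partial_v\sigma)^2}{|\nabla\sigma|^2}\mathbf 1_{\nabla\sigma\ne0}\Big]. \tag{4}$$

Such differential equations for Gaussian measures of polyhedra go back to Schläfli and Aomoto; see [Koy16]. What matters here is the strict growth of $\alpha$ in (1). The matrix $A$ sees every relevant direction, and the next lemma prevents $B$ from cancelling it.

**Lemma 2 (Separation of powers).** Let $G$ be graded and $p_0,\dots,p_D\in\mathbb R^K$. If $\sum_kt^k\langle p_k,G(t)\rangle\equiv0$, then $\langle p_k,G\rangle\equiv0$ for every $k$.

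This is in the spirit of independence theorems for iterated integrals [DDMS11]. We give a short direct proof using the classical exterior power construction for differential systems.

**Theorem 1 (One leap suffices).** Let $\sigma\in\mathrm{PL}(m)$ and $Y=\sigma(Z)+\xi$, where $\xi$ is any real random variable independent of $Z$. For a unit vector $v$,
$$\mathbb E[(v\cdot Z)^2\mid Y]=1\ \text{ a.s.}\quad\Longleftrightarrow\quad\sigma\text{ is constant along }v.$$
In particular, if $\sigma$ is essential then $\operatorname{span}\Lambda_2(\emptyset)=\mathbb R^r$.

In the notation of [DLB25], $k(\emptyset,\mathbb R^r)\le2$. Their canonical flag may still begin with steps of order one, but all of these can be skipped.

**Theorem 2 (One matrix suffices).** Let $\sigma\in\mathrm{PL}(m)$. Fix thresholds $t_1,\dots,t_J$, weights $w_j>0$ and a subspace $W\subseteq\mathbb R^r$. For all but at most $N(m,J)<\infty$ real numbers $s$,
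$$\operatorname{range}\Big(\Pi_W\sum_jw_jM(t_j+s)\,\Pi_W\Big)=\Pi_W\sum_jV(t_j+s).$$
In particular, $\operatorname{range}M(t)=V(t)$ for all but $N(m,1)$ values of $t$.

## 3 Lower Bounds for Gated Networks

A gated ReLU unit computes $\ell(z)\operatorname{ReLU}(\ell'(z))$ with $\ell,\ell'$ affine. Two such units compute a square. One gated layer followed by ordinary ReLU layers therefore computes any continuous piecewise linear function of finitely many quadratic forms.

**Theorem 3 (Piecewise quadratic links).** For every $k\ge1$ there is a nonconstant, bounded, Lipschitz function $\sigma:\mathbb R^{2k+2}\to\mathbb R$ of this form such that
$$\mathbb E[P(Z)\mid\sigma(Z)]=\mathbb E[P(Z)]$$
for every polynomial $P$ of degree less than $2k$. Hence $k^\star\ge2k$.

By [DLB25, Theorem 1], polynomial tests of degree $O(\log^2d)$ then fail on the associated detection problem with $O(d^{k-c})$ samples, for every $c>0$.

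The construction puts quadrature nodes for $|Z|^2$ on thin tubes. Continuity forces the nodes to move with the label, so the quadrature weights become polynomials in the label. We realize those polynomials as volumes of cross-sections.

**Lemma 3 (Prescribed volumes).** Let $w$ be a polynomial of degree at most $k$ with $w(0)>0>w'(0)$. There are $\tau>0$ and a compactly supported, continuous, piecewise linear $g\ge0$ on $\mathbb R^k$ with $\operatorname{vol}\{g>t\}=w(t)$ for $0\le t\le\tau$.

## 4 Upper Bound via a Single Kernel Statistic

A direction that barely affects the label cannot carry much signal. We therefore compare, for unit $v$,
$$\mathcal I_v(\sigma):=\big\|\sigma(Z)-\mathbb E[\sigma(Z)\mid\Pi_{v^\perp}Z]\big\|_2,\qquad \mathcal S_v(\sigma):=\int_{\mathbb R}|v^\top M(t)v|\,dt.$$

**Theorem 4 (Signal versus influence).** There is $C_m\ge1$ such that, in every dimension, every $1$-Lipschitz $\sigma\in\mathrm{PL}(m)$ and every unit $v$ satisfy
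$$(\mathcal I_v/2)^{C_m}\le\mathcal S_v\le\sqrt2\,\mathcal I_v.$$
Any valid exponent has $C_m=\Omega(m/\log m)$.

Now take the order-two statistic of [DLB25] with the Laplace kernel, keeping the diagonal terms:
$$\widehat\Gamma:=\frac1{n^2}\sum_{i,j=1}^ne^{-|y_i-y_j|}H(x_i)H(x_j).$$

**Corollary 1 (One eigendecomposition).** Let $\sigma\in\mathrm{PL}(m)$ be $1$-Lipschitz, $Y=\sigma(Z)$ and $n\ge d>m$. Let $\widehat U$ be spanned by the top $m$ eigenvectors of $\widehat\Gamma$. For a fresh sample $(X,Y)$,
$$\mathbb E\operatorname{Var}(Y\mid\widehat U,\Pi_{\widehat U}X)\le Cm\,(d/n)^{1/(5C_m)},$$
with $C$ absolute. If $\sigma$ is essential, the span of the top $r$ eigenvectors has expected projection distance at most $C(\sigma)\sqrt{d/n}$ from $U^\star$.

## 5 Case Studies

**Corollary 2.** Let $\sigma\in\mathrm{PL}(m)$ be essential.

1. *Bias-free networks.* If $\sigma$ is positively homogeneous, the matrix $\mathbb E[\mathbf 1_{|\sigma|>t}H(Z)]$ of [CKM20] is invertible for all but $N(2m,1)$ values $t>0$.
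2. *Arbitrary biases.* There is a nondecreasing step function $\mathcal T$ for which $\mathbb E[\mathcal T(\sigma)H(Z)]$ is invertible.
3. *Classifiers.* For all but $N(m,1)$ output biases $t$, the label $\mathbf 1_{\sigma>t}$ is constant or reveals its whole index space in one leap of order at most two.
4. *Probit labels.* If $\xi\sim N(0,1)$ is independent of $Z$ and $\tau>0$, then $\mathbb E[\mathbf 1_{\sigma+\tau\xi>t}H(Z)]$ is invertible for all but $N(m,1)$ values of $t$.

Exceptional biases do occur. The function $\operatorname{sign}(z_1\cdots z_r)\min_i|z_i|$ is continuous and piecewise linear. Thresholding it at $0$ gives the Gaussian parity, for which $k^\star=r$. In [DLB25], hardness is removed by almost every linear change of the input. For ReLU classifiers it is enough to move one scalar off a finite set.

## 6 Conclusions

Subspace conditioning is never needed for a ReLU network with its real-valued output, while one gated layer allows arbitrarily large leaps. Two questions remain. Our proof gives no explicit upper bound on $C_m$. We also do not know whether Theorem 1 holds for all polynomial links.

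## A Proofs of Section 2

**Proof of Lemma 1.** A face is a relatively open convex polyhedron. Its projection on the $t$-axis is a critical value or an open interval. A finite endpoint of that interval is attained on a horizontal face in the closure, so it is critical. Thus the same faces have nonempty slices throughout a regular interval. Incidences among slices are read from sign vectors, so they too are constant.

*The system.* The affine hull of $R_t$ is $x_R(t)+E_R$, where $E_R$ is a fixed subspace and $x_R(t)\perp E_R$. Explicitly,
$$x_R(t)=Q^\top(QQ^\top)^{-1}(t\mathbf 1-b)=:x_R(0)+tu_R. \tag{5}$$
Here the rows of $Q$ are a maximal independent family among the $a_i$ with $\ell_i=t$ on $R$, and $b$ lists their biases. If there are no such $a_i$, then $x_R=0$.

Write $R'\prec R$ if $R'_t$ is a facet of $R_t$, and let $\nu_{RR'}\in E_R$ be its outer unit normal. Then
$$x_{R'}(t)=x_R(t)+h_{RR'}(t)\,\nu_{RR'}$$
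for an affine function $h_{RR'}$, whose slope we call $c_{RR'}$. Since $u_R\perp\nu_{RR'}$, we get $|u_{R'}|^2=|u_R|^2+c_{RR'}^2$. Also
$$G_R(t)=e^{-|x_R(t)|^2/2}\int_{E_R}\gamma(y)\prod_{R'\prec R}\mathbf 1\{\nu_{RR'}\cdot y<h_{RR'}(t)\}\,dy.$$
The derivative of the integral with respect to an offset is the integral over the corresponding facet. Hence
$$G_R'=-(u_R\cdot x_R(t))\,G_R+\sum_{R'\prec R}c_{RR'}G_{R'}.$$
This gives (1) and (2), with $\alpha_R=|u_R|^2$ and $\beta_R=u_R\cdot x_R(0)$.

*The matrix.* The function $\sigma-t$ has no zero on a full-dimensional slice. A face $F$ with $\dim F_t=r-1$ lies in exactly one hyperplane $\{\ell_i=t\}$; write $a_F=a_i\neq0$. If $\sigma(z)=t$ at a point $(z,t)\in F$, continuity forces $\sigma=\ell_i$ near $z$. By connectedness, all of $F$ then lies in the graph of $\sigma$. Call such faces *active*.

The active slices are the boundary facets of $\{\sigma>t\}$, with inner normals $n_F=a_F/|a_F|$. Since $H\gamma=\nabla^2\gamma$, the divergence theorem, first in $\mathbb R^r$ and then in each $F_t$, gives
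$$M(t)=\sum_{F\text{ active}}n_F\Big(\int_{F_t}z\gamma\Big)^{\!\top}=\sum_{F\text{ active}}n_F\Big(x_F(t)G_F-\sum_{R\prec F}\nu_{FR}G_R\Big)^{\!\top}. \tag{6}$$
As $u_F=n_F/|a_F|$, this is (3) with
$$A(t)=\sum_{F\text{ active}}\frac{G_F(t)}{|a_F|}\,n_Fn_F^\top.$$
The claims on ranges follow because $G_F>0$. Identity (4) is the coarea formula. ∎

**Proof of Lemma 2.** Let $\mathcal N=\{p\in\mathbb R(t)^K:\langle p,G\rangle\equiv0\}$, a vector space over $\mathbb R(t)$. We may assume that its dimension $q$ is positive. Define an additive map $\nabla$ by
$$\nabla(fe_i)=f'e_i-f(\alpha_it+\beta_i)e_i+f\sum_jc_{ij}e_j.$$
Then $\langle\nabla p,G\rangle=\langle p,G\rangle'$, so $\nabla$ preserves $\mathcal N$. Extended to $\bigwedge^q\mathbb R(t)^K$ by the Leibniz rule, it preserves the line $\bigwedge^q\mathcal N$.

Choose a generator $P=\sum_{|S|=q}P_Se_S$ of this line whose coordinates are polynomials with no common factor. Then $\nabla P=\lambda P$ with $\lambda\in\mathbb R(t)$. Since $\nabla P$ has polynomial coordinates, $\lambda$ is a polynomial. Put $\alpha_S=\sum_{i\in S}\alpha_i$ and $\beta_S=\sum_{i\in S}\beta_i$. In coordinates,
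$$(\lambda+\alpha_St+\beta_S)P_S-P_S'=\sum_{T:\,\alpha_T<\alpha_S}\tilde c_{TS}P_T \tag{7}$$
for some constants $\tilde c_{TS}$.

Let $\alpha_*=\min\{\alpha_S:P_S\ne0\}$. If $\alpha_S=\alpha_*$ and $P_S\ne0$, the right side of (7) vanishes. Comparing degrees shows that $P_S$ is constant and $\lambda=-\alpha_*t-\beta_S$.

Suppose some $P_S\ne0$ has $\alpha_S>\alpha_*$, and choose it with $\alpha_S$ minimal. The right side of (7) is then constant, while the left side has degree $\deg P_S+1$. This is impossible, so $P$ is a constant vector.

Therefore $\mathcal N=\{p:p\wedge P=0\}$ is defined by linear equations with constant coefficients. If it contains $\sum_kt^kp_k$, it contains every $p_k$. ∎

**Proof of Theorem 1.** If $\sigma$ is constant along $v$, then $v\cdot Z$ is independent of $Y$. Conversely, suppose the conditional moment equals $1$, and set
$$\psi(\omega)=\mathbb E\big[((v\cdot Z)^2-1)e^{i\omega\sigma(Z)}\big].$$
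Then $\psi(\omega)\,\mathbb Ee^{i\omega\xi}=0$ for all real $\omega$, so $\psi$ vanishes near $0$. Since $\sigma$ grows at most linearly, $\psi$ is entire, and hence zero.

By Fourier uniqueness, $v^\top M(t)v=0$ for every $t$. By (3) and Lemma 2, $v^\top A(t)v=0$ on every regular interval. Now (4) gives $\partial_v\sigma=0$ almost everywhere. As $\sigma$ is Lipschitz, it is constant along $v$. ∎

**Proof of Theorem 2.** Remove the at most $J3^m$ values of $s$ for which some $t_j+s$ is critical, and fix one of the remaining intervals. Concatenating the vectors $G(t_j+s)$ gives a graded vector $\mathbf G(s)$ of length at most $J3^m$. The space $W'=\Pi_W\sum_jV(t_j+s)$ is constant and has dimension $q\le m$. It contains the range in question, so we may assume $q\ge1$.

Compress $\sum_jw_jM(t_j+s)$ to $W'$. By Lemma 1 the result is $s\mathbf A(s)+\mathbf B(s)$, with entries of $\mathbf A,\mathbf B$ linear in $\mathbf G$ and $\mathbf A\succ0$. Its determinant has the form
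$$D(s)=\sum_{k=0}^qs^k\langle p_k,\mathbf G^{\otimes q}(s)\rangle,\qquad\langle p_q,\mathbf G^{\otimes q}\rangle=\det\mathbf A>0.$$
By Lemma 2 the analytic function $D$ is not identically zero, so its zeros are isolated.

Order the entries of $\mathbf G$ by decreasing $\alpha$. They form a Pfaffian chain: each $\mathbf G_i'$ is a polynomial of degree at most two in $s,\mathbf G_1,\dots,\mathbf G_i$. Khovanskii's theorem [Kho91] bounds the number of isolated real zeros of a polynomial in $(s,\mathbf G)$ in terms of its degree and the length of such a chain. Since $D$ has degree at most $2m$, the result follows. ∎

## B Proofs of Section 3

**Proof of Lemma 3.** Let $\mathcal W$ be the set of polynomials of degree at most $k$ realized by some pair $(g,\tau)$. It is closed under sums, by taking disjoint translates. It is closed under positive multiples, by dilation. So it is a convex cone.

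On $\mathbb R^j$, consider
$$\epsilon^{-1}(1-2|u|_\infty)_+\qquad\text{and}\qquad\big(\min\{2|u|_\infty,\;1-2|u|_\infty/\epsilon\}\big)_+.$$
For small $t\ge0$, their superlevel sets have volumes $(1-\epsilon t)^j$ and $\epsilon^j(1-t)^j-t^j$. These polynomials tend to $1$ and $-t^j$ as $\epsilon\to0$.

Taking a minimum of functions of disjoint coordinate blocks multiplies the volumes. Hence $\overline{\mathcal W}$ contains $1$ and $-t$. For $2\le j\le k$ it contains both $-t^j$ and $t^j=(-t)(-t^{j-1})$. So $\overline{\mathcal W}\supseteq\{w:w(0)\ge0\ge w'(0)\}$. A convex set in finite dimension has the same interior as its closure, which proves the lemma. ∎

**Proof of Theorem 3.** Identify $\mathbb R^{2k+2}$ with $\mathbb C^{k+1}$. The variables $U_j=|Z_j|^2/2$, $0\le j\le k$, are independent standard exponentials. Put
$$U=(U_1,\dots,U_k),\qquad S'=\sum_{j\ge1}U_j,\qquad S=S'+U_0.$$
The pair $(S,U)$ has density $e^{-s}$ on $\{u_j>0,\ \sum_ju_j<s\}$.

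*Step 1: radial moments.* Let $0<s_1<\dots<s_k$ be the Gauss quadrature nodes for the law of $S'$, with Lagrange polynomials $L_i$. Set $\omega_i(t)=\mathbb EL_i(S'-t)$. Gauss weights are positive, so $\omega_i(0)>0$. Interpolation gives
$$\sum_i\omega_i(t)\,q(s_i+t)=\mathbb Eq(S')\qquad\text{whenever }\deg q<k. \tag{8}$$
For large $\kappa$, every $w_i(t)=(1-\kappa t)e^{s_i}\omega_i(t)$ satisfies the hypothesis of Lemma 3. Take the resulting functions $g_i$, with a common $\tau$.

Let $0<\eta<s_1/k$. After translations and a common dilation, the $g_i$ have disjoint supports in $(0,\eta)^k$, and $\operatorname{vol}\{g_i>t\}=c\,w_i(t)$ on $[0,\tau]$ for one constant $c>0$. Define
$$\sigma_0=\sum_i\min\{\tau,\;g_i(U),\;(S-s_i)_+\}.$$
This function is bounded, Lipschitz and invariant under $z\mapsto e^{i\theta}z$.

Let $\deg p<k$ and $q(s)=\mathbb Ep(s+U_0)$, so that $\int_s^\infty p(x)e^{-x}dx=e^{-s}q(s)$. For $0\le t<\tau$, (8) yields
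$$\mathbb E[p(S)\mathbf 1_{\sigma_0>t}]=c\sum_iw_i(t)e^{-s_i-t}q(s_i+t)=c(1-\kappa t)e^{-t}\,\mathbb Ep(S). \tag{9}$$

*Step 2: the other moments.* We use the averaging theorem of [SZ84]. On a path-connected space with a probability measure of full support, any finite-dimensional space of continuous integrable functions is integrated exactly by the uniform measure on some finite set.

Apply it to the projective unitary group. We obtain unitaries $O_1,\dots,O_N$, no two proportional, such that
$$\frac1N\sum_jP(O_jz)=\int P(Oz)\,dO \tag{10}$$
for all $z$ and all phase-invariant real polynomials $P$ of degree less than $2k$. The right side equals $p(|z|^2/2)$, where $\deg p<k$ and $\mathbb Ep(S)=\mathbb EP(Z)$.

Multiplying all $O_j$ on the right by one unitary preserves (10). We may therefore assume that $e_0$ is not an eigenvector of any $O_i^{-1}O_j$ with $i\ne j$. The complex lines $O_j\mathbb Ce_0$ then meet only at the origin.

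On the support of $\sigma_0$ we have $S\ge s_1$ and $S'/S\le k\eta/s_1$. So for small $\eta$ the functions $\sigma_0\circ O_j^{-1}$ have disjoint supports. Let $\sigma$ be their sum. It has the required form, takes values in $[0,\tau]$, and is nonconstant.

Let $\deg P<2k$ and $\mathbb EP=0$. Since $\sigma$ is phase-invariant, we may replace $P$ by its phase average. For $0\le t<\tau$, (10) and (9) give
$$\mathbb E[P(Z)\mathbf 1_{\sigma>t}]=\sum_j\mathbb E[P(O_jZ)\mathbf 1_{\sigma_0>t}]=N\,\mathbb E[p(S)\mathbf 1_{\sigma_0>t}]=0.$$
For other $t$ the left side is trivially zero. Hence $\mathbb E[P\mid\sigma]=0$. ∎

## C Proofs of Section 4

We first make Lemma 2 quantitative. Treating the initial condition $G(0)$ as a free variable turns this into an algebraic problem.

**Lemma 4.** For each $K$ there is $C$ with the following property. Let $G$ satisfy (1) and (2), let $f(t)=\langle tp+q,G(t)\rangle$ with $p,q\in\mathbb R^K$, and let $0<\delta\le1/2$. Suppose that all coordinates of $\theta=(\alpha,\beta,c,p,q,G(0))$ are at most $1/\delta$ in absolute value, and that $|\langle p,G(0)\rangle|\ge\delta$. Then $\int_0^\delta|f|\ge\delta^C$.

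*Proof.* All constants depend only on $K$. By (1), $f^{(j)}(0)=P_j(\theta)$ for universal polynomials $P_j$. By Hilbert's basis theorem, they all lie in the ideal generated by $P_0,\dots,P_N$ for some $N$.

Let $\mathcal J$ be generated by $P_0,\dots,P_N$ and the polynomials in (2). At a real zero of $\mathcal J$, the corresponding solution is graded and $f\equiv0$. Lemma 2 then gives $\langle p,G(0)\rangle=0$. By the real Nullstellensatz [BCR98, Section 4.1],
$$\langle p,G(0)\rangle^{2e}+\Sigma\in\mathcal J$$
for some integer $e\ge1$ and some sum of squares $\Sigma$. Evaluating this identity at our $\theta$ gives $\max_{j\le N}|f^{(j)}(0)|\ge\delta^{C_1}$.

On $[0,\delta]$ the matrix of (1) has norm at most $3K/\delta$. Grönwall's inequality gives $|G|\le e^{3K}|G(0)|$ there, and hence $|f^{(N+1)}|\le\delta^{-C_2}$. By Taylor's formula and equivalence of norms on polynomials of degree at most $N$, for $0<\eta\le\delta$,
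$$\frac1\eta\int_0^\eta|f|\ge c_N\eta^N\delta^{C_1}-\eta^{N+1}\delta^{-C_2}.$$
Take $\eta$ to be a large fixed power of $\delta$. ∎

**Proof of Theorem 4.** We have $\int|\mathbf 1_{y>t}-\mathbf 1_{y'>t}|\,dt=|y-y'|$ and $\|(v\cdot Z)^2-1\|_2=\sqrt2$. So for square-integrable links,
$$|\mathcal S_v(\sigma)-\mathcal S_v(\tilde\sigma)|\le\sqrt2\,\|\sigma-\tilde\sigma\|_2,\qquad|\mathcal I_v(\sigma)-\mathcal I_v(\tilde\sigma)|\le\|\sigma-\tilde\sigma\|_2. \tag{11}$$
Taking $\tilde\sigma=\mathbb E[\sigma\mid\Pi_{v^\perp}Z]$ proves the upper bound.

For the lower bound, restrict to the span of $v$ and the $a_i$, so that $r\le m+1$. Constants below depend only on $m$. For nonempty $I\subseteq[m]$, let $\Delta_I$ be the Gram determinant of $(a_i)_{i\in I}$.

*Step 1: well-conditioned links.* Let $0<\delta\le1/2$. Suppose that $|a_i|\le1$, $|b_i|\le1/\delta$, $\mathcal I_v\ge\delta$, and each $\Delta_I$ is either zero or at least $\delta$. We claim that $\mathcal S_v\ge\delta^{C_0}$ for some $C_0\ge1$.

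By (5), all $|u_R|$ and $|x_R(0)|$ are at most $\delta^{-O(1)}$. The same holds for the constants in (1) and (6), and for $a(t):=v^\top A(t)v\ge0$. By (4) and the Gaussian Poincaré inequality,
$$\int a(t)\,dt\ge\mathbb E(\partial_v\sigma)^2\ge\delta^2,\qquad\int|t|\,a(t)\,dt\le\mathbb E|\sigma|\le\delta^{-O(1)}.$$
For a large constant $C$, discard all $t$ with $|t|>\delta^{-C}$ and all $t$ within $\delta^C$ of a critical value. This removes at most $\delta^2/2$ from $\int a$. So some remaining $t_0$ has $a(t_0)\ge\delta^{C+2}/4$.

Apply Lemma 4 to $G(t_0+\cdot)$ and $f(s)=v^\top M(t_0+s)v$, with a large fixed power of $\delta$ in place of $\delta$. The quantity $\langle p,G(0)\rangle$ in that lemma is $a(t_0)$. This proves the claim.

*Step 2: rounding.* We use a gap between scales, a device also applied to ReLU networks in [CDG+23]. Normalize $\sigma(0)=0$, and let $\epsilon=\mathcal I_v\in(0,1]$. By [Ovc02],
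$$\sigma=\max_j\min_{i\in T_j}\ell_i \tag{12}$$
for some sets $T_j$, using only pieces that agree with $\sigma$ on an open set. These have $|a_i|\le1$. As in [CKM20], we perturb the pieces inside this formula.

Let $L$ be a large constant and $\delta_j=(\epsilon/2)^{L^j}$. For some $1\le j\le2^m$, no $\Delta_I$ lies in $(\delta_{j+1},\delta_j]$. Put $\delta=\delta_j\le2^{-L}$, and call $I$ *small* if $\Delta_I\le\delta^L$.

The Łojasiewicz inequality [BCR98, Corollary 2.6.7] bounds a power of the distance to the zero set of a continuous semialgebraic function, on a compact semialgebraic set, by a constant times its absolute value. Apply it to $\sum_{I\text{ small}}\Delta_I$ on a product of unit balls; the zero set contains the origin. There are boundedly many choices of the small sets, so the constants do not depend on $L$.

We obtain $\tilde a_i$ in the unit ball with $|\tilde a_i-a_i|\le C\delta^{L/C}$, for which all small determinants vanish. For large $L$, the other determinants remain at least $\delta/2$.

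Next clip each $b_i$ to $[-1/\delta,1/\delta]$. With the original $a_i$, this does not change (12) on the ball $|z|<1/(2\delta)$. Indeed, there $|\sigma|<1/(2\delta)$, while each altered piece stays on the same side outside that range. Everywhere, the change is at most $2|z|$.

Let $\tilde\sigma$ be (12) with both modifications. For large $L$,
$$\|\sigma-\tilde\sigma\|_2\le C\delta^{L/C}+Ce^{-1/(C\delta^2)}\le\tfrac14(\delta/2)^{C_0}.$$
By (11), Step 1 applies to $\tilde\sigma$ with parameter $\delta/2$. Using (11) again, $\mathcal S_v(\sigma)\ge\frac12(\delta/2)^{C_0}$. Since $\delta\ge(\epsilon/2)^{L^{2^m}}$, the lower bound follows.

*Step 3: growth of the exponent.* For an integer $N\ge1$, take
$$\sigma(z)=\operatorname{dist}(z,\mathbb Z/N)\,\mathbf 1_{|z|\le N}\in\mathrm{PL}(4N^2+1).$$
Its influence is of order $1/N$. For $0\le t\le1/(2N)$, the function $\mathbf 1_{\sigma>t}$ agrees on $[-N,N]$ with a $1/N$-periodic indicator. For other $t$, $M(t)=0$. Expand the periodic indicator in a Fourier series and use $\mathbb E[(Z^2-1)e^{i\omega Z}]=-\omega^2e^{-\omega^2/2}$. This gives $\mathcal S_v\le e^{-\Omega(N^2)}$, so $C_m=\Omega(m/\log m)$. ∎

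**Proof of Corollary 1.** Let $\omega$ be standard Cauchy, so that $e^{-|y-y'|}=\mathbb E_\omega\cos\omega(y-y')$. Then
$$\widehat\Gamma=\mathbb E_\omega[\widehat C_\omega^2+\widehat S_\omega^2],$$
where $\widehat C_\omega$ and $\widehat S_\omega$ are the empirical means of $\cos(\omega Y)H(X)$ and $\sin(\omega Y)H(X)$. Define $\Gamma$ in the same way from the true means. These means have norm at most $\sqrt2$ and range in the index space, so $\operatorname{rank}\Gamma\le m$.

For unit $u$ and $|\phi|\le1$, the variable $\phi(Y)u^\top H(X)u$ is subexponential with an absolute constant. Bernstein's inequality and a net show that each empirical mean has expected squared error $O(d/n)$ in operator norm. Hence $\rho:=\|\widehat\Gamma-\Gamma\|$ satisfies $\mathbb E\rho=O(\sqrt{d/n})$.

View the link as a function on $\mathbb R^d$, and put $g(t)=v^\top M(t)v$ for unit $v$. Gaussian concentration gives $|g(t)|\le\sqrt2\,e^{-(t-\mathbb EY)^2/4}$. By Hölder's inequality,
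$$\mathcal S_v^3\le\|g\|_2^2\Big(\int|g|^{1/2}\Big)^2\lesssim\|g\|_2^2.$$
Since $|\hat g|\le\mathcal S_v$, the frequencies $|\omega|\le c\,\mathcal S_v$ carry at most half of $\|\hat g\|_2^2$, for a small absolute $c$. Also $\mathbb E[e^{i\omega Y}v^\top H(X)v]=i\omega\hat g(\omega)$. Therefore
$$v^\top\Gamma v\ge\frac1\pi\int\frac{\omega^2}{1+\omega^2}|\hat g(\omega)|^2\,d\omega\gtrsim\mathcal S_v^5\ge(\mathcal I_v/2)^{5C_m}. \tag{13}$$

By Weyl's inequality, every unit $v\perp\widehat U$ has $v^\top\Gamma v\le2\rho$. So $\mathcal I_v^2\lesssim\rho^{2/(5C_m)}$ for these $v$. Choose an orthonormal basis of $\widehat U^\perp$ in which all but at most $m$ vectors are orthogonal to the index space. The Efron–Stein inequality bounds the mean conditional variance by the sum of their squared influences, which is $O(m\rho^{2/(5C_m)})$. Jensen's inequality gives the first claim.

If $\sigma$ is essential, (13) shows that $\Gamma$ is positive definite on $U^\star$. Its nonzero spectrum does not depend on $d$. The second claim follows from the Davis–Kahan theorem. ∎

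## D Proofs of Section 5

**Proof of Corollary 2.**

1. We have $|\sigma|\in\mathrm{PL}(2m)$. By homogeneity, every open cone on which $\sigma=a_i\cdot z$ with $a_i\ne0$ meets each level set $\{|\sigma|=t\}$, $t>0$, in dimension $r-1$. So $V(t)=\mathbb R^r$ for the link $|\sigma|$, and Theorem 2 applies.
2. Choose one $t_j$ in each regular interval. By (4), $\sum_jV(t_j+s)=\mathbb R^r$ for small $|s|$. Take $\mathcal T(y)=\sum_j\mathbf 1_{y>t_j+s}$, for such an $s$ outside the exceptional set of Theorem 2.
3. This is Theorem 2 with $J=1$ and $W=\mathbb R^r$.
4. The link $\sigma(z)+\tau\xi$ lies in $\mathrm{PL}(m)$ on $\mathbb R^{r+1}$. Each of its level sets is a graph over $\mathbb R^r$. Hence $V(t)$ contains $(a_i,\tau)$ for every piece that agrees with $\sigma$ on an open set. Apply Theorem 2 with $W=\mathbb R^r\times\{0\}$. ∎
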